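# Counterfactual Distributions from Dependent Measurements: The Lovász Number Counts the Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a panel whose entries are distributions, where each observed entry supplies $n$ measurements and missingness may depend on latent traits of the units. If $n\ge2$ and the measurements are independent, kernel nearest neighbors estimates a missing entry with variance $\tilde O(1/(n|S|))$ under general missingness, where $S$ is the unknown set of donors that resemble the target. We determine how much of this guarantee survives with one measurement per entry, or with correlated measurements. The answer depends on the graph that joins two donors when they are observed together. With one measurement, the number of neighbors $|S|$ is replaced by a Lovász number $\vartheta(S)$ of this graph. With $n$ measurements of covariance at most $\rho$, the sample size $n|S|$ is replaced by $\min_{F\subseteq S}\{n|F|+\vartheta(S\setminus F)/\rho\}$. A semidefinite program attains the resulting risk once the overlaps are long, without knowing $S$ or $\rho$. A minimax lower bound, valid for every missingness pattern, matches it up to a logarithmic factor, and up to a constant when each non-target column contains boundedly many donors. For example, when half of all pairs among $P$ donors overlap in a pseudorandom pattern, the minimax risk can be $\Theta(P^{-1/2})$ with one measurement and $\Theta(P^{-1})$ with two.

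## 1. Introduction

Repeated measurements of a unit are often correlated. A mobile health app records step counts in consecutive five-minute windows, and one walk raises several of them. A retailer records many sales per region and week, and one local event moves them all. In other applications, each unit yields only one measurement per outcome. All these cases fit the distributional matrix completion model of Choi, Feitelberg, Chin, Agarwal and Dwivedi [4]:

$$
\text{for } j\in[N],\ s\in[T]:\qquad Z_{j,s}=\begin{cases}X_1(j,s),\dots,X_n(j,s)\sim\mu_{j,s}&\text{if }A_{j,s}=1,\\ \text{unknown}&\text{if }A_{j,s}=0.\end{cases}\tag{1}
$$

The goal is to estimate a missing distribution, say $\mu_{1,1}$, from *donors*, which are rows observed in column 1.

Suppose an unknown set $S$ of donors lies within squared distance $\eta$ of row 1, and each donor shares at least $m$ columns with row 1. The central guarantee of [4, Prop. 1] bounds the squared maximum mean discrepancy (MMD) error of kernel nearest neighbors (kernel-NN), at a suitable radius, by

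$$
\tilde O\Big(\eta+\frac1{\sqrt m}+\frac1{n|S|}\Big).\tag{2}
$$

This bound allows confounded missingness, failure of positivity and heteroscedastic noise. It requires $n\ge2$ independent measurements per entry. Independence is described in [4] as a convenience, and an extension to dependent measurements that concentrate is anticipated there.

We show that, under general missingness, no estimator retains (2) if either requirement is dropped, and we identify the bound that takes its place. Two independent measurements separate a donor's noise from its systematic deviation from the target. Without them, the separation must come from covariances *between donors*, and these are visible only for donors that are observed together.

### 1.1 Our contributions and related work

- We define an effective sample size $n_{\rm eff}(S)$ from the donors' overlap graph. For exact neighbors it equals $n|S|$ with independent measurements, and the Lovász number $\vartheta(S)$ with one measurement.
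- We introduce theta-NN, an estimator with risk at most $10/n_{\rm eff}(S)$ plus a term that vanishes as the overlaps grow (Thm. 1).
- We prove a lower bound for all estimators and every missingness pattern (Thm. 2). It determines the minimax risk up to a factor $\lambda\le\log(16T)$ (Cors. 1 and 2). An example shows that this factor cannot be removed in general (Prop. 2).

These results relate to three lines of work.

**Nearest neighbors and matrix completion.** Scalar analyses of nearest neighbors typically assume a common noise variance [5, 13, 16]. Distributional methods assume independent measurements within an entry [4, 6, 18]. Other approaches use inner products with third rows [19], or regress the target on a fully observed block of donors [1, 2]. Both need donors that are observed together. The lower bound of [4, Thm. 3] concerns independent measurements that are missing completely at random (MCAR). We know of no earlier result that quantifies how much overlap among donors is necessary.

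**Unobservable covariances.** Bounding a quadratic form by a larger one that involves only estimable terms is an established idea. It appears in covariance intersection [9], and Harshaw, Middleton and Sävje [8] optimize such bounds by convex programming for design-based variance estimation. Our estimator uses the same device. Chen, Valiant and Valiant [3] use semidefinite programming to approximate the best semilinear estimator in a different worst-case sampling model. What is new here is that the semidefinite bound limits *every* estimator.

**The Lovász number.** We use the number introduced by Lovász [14], its nonnegative variant [17], and its dual description by vector colorings [10]. Our lower bound combines a Gaussian vector coloring with moment matching in the style of [12].

### 1.2 Organization

Sec. 2 sets up the problem, Sec. 3 describes theta-NN, and Sec. 4 states the results. The appendices contain the proofs.

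**Notation.** We write $\mathbf 1$ for the all-ones vector, $\mathrm I$ for the identity, $\mathrm J=\mathbf 1\mathbf 1^\top$, $\langle B,R\rangle=\sum_{ij}B_{ij}R_{ij}$, and $\circ$ for the entrywise product. A correlation matrix is a positive semidefinite matrix with unit diagonal. The constants $c,C>0$ are universal.

## 2. Background and problem set-up

### 2.1 Kernels and estimand

Let $\mathbf k$ be a continuous reproducing kernel on $\mathcal X\subset\mathbb R^d$ with $\mathbf k(x,x)\le1$, and let $\phi(x)=\mathbf k(x,\cdot)$. We identify a distribution $\mu$ with its embedding $\int\phi\,d\mu$, so that $\|\mu-\nu\|_{\mathbf k}$ is the MMD. The *risk* of an estimator is $\mathbb E\|\hat\mu-\mu_{1,1}\|_{\mathbf k}^2$.

For lower bounds, fix $x_+,x_-\in\mathcal X$ with

$$\kappa\triangleq\tfrac14\|\phi(x_+)-\phi(x_-)\|_{\mathbf k}^2\in(0,1].$$

### 2.2 Modeling assumptions

**Assumption 1 (Factor model, given the row factors).** The pattern $\mathcal A=(A_{j,s})$ is fixed, with $A_{1,1}=0$. The column factors $v_1,\dots,v_T$ are i.i.d. in a Euclidean space of any dimension, and $\mu_{j,s}=f_j(v_s)$ for measurable maps $f_1,\dots,f_N$.

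This is the setting of (2). It results from Assumptions 1–3 of [4] by conditioning on the row factors $u_j$ and on $\mathcal A$, with $f_j=g(u_j,\cdot)$. Conversely, any $f_1,\dots,f_N$ arise with positive probability from finitely supported row factors.

**Assumption 2 (Correlated measurements).** Let $n\ge2$ and $\rho\in[0,1]$. Given the column factors, different entries are independent, the joint law of entry $(j,s)$ depends only on $(j,v_s)$, and each $X_\ell(j,s)$ has law $\mu_{j,s}$. With $\varepsilon_\ell=\phi(X_\ell(j,s))-\mu_{j,s}$, every row satisfies

$$c_j\triangleq\frac1{n(n-1)}\sum_{\ell\ne\ell'}\mathbb E\langle\varepsilon_\ell,\varepsilon_{\ell'}\rangle_{\mathbf k}\in[0,\rho].$$

Independent measurements have $\rho=0$, and a random effect shared within an entry gives $c_j\ge0$.

**A single measurement is the case $(n,\rho)=(2,1)$.** Recording it twice produces such a model with the same $f_j$, and discarding the second measurement goes back. Upper and lower bounds for $(2,1)$ therefore apply verbatim to $n=1$.

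Define

$$D_{ij}=\mathbb E\langle f_i(v)-f_1(v),\,f_j(v)-f_1(v)\rangle_{\mathbf k},\qquad \Delta_j=D_{jj}.$$

Then $\Delta_j$ is the row distance of [4]. Fix $\eta\in[0,1]$, and call row $j$ a *neighbor* if $\Delta_j\le\eta$. Let $\mathcal M(S)$ be the class of models satisfying Assumptions 1 and 2 in which every $j\in S$ is a neighbor.

The difference between $n=1$ and $n=2$ already appears in a Lipschitz model without confounding.

**Example 1 (Donors that never overlap).** Let $u_j,v_s$ be independent and uniform on $[-1,1]^2$, and let $\mathbf k(x,y)=xy$. Measurements are signs with mean $\frac12\{v_s(1)+u_j(1)_+\,v_s(2)\}$. Row 1 is observed outside column 1. Every other row is observed in column 1 and in its own block of $m$ columns. Condition on $u_1(1)\le0$. About half of the donors then have $\Delta_j=0$, so kernel-NN is consistent for $n=2$ as $N\to\infty$ and $m/\log N\to\infty$.

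For $n=1$, the two signs in a non-target column have mean zero and product mean $1/12$, whatever the donor's factor. These columns thus carry no information about the donors. Given $v_1$, column 1 consists of i.i.d. signs with mean $\frac12\{v_1(1)+v_1(2)/4\}$. For all $N$ and $m$, every estimator has risk at least $\frac14\mathbb E\operatorname{Var}\{v(1)\mid v(1)+v(2)/4\}>0$.

### 2.3 The overlap graph and the effective sample size

Let $m_{ij}=\sum_{s\ne1}A_{i,s}A_{j,s}$. The donor set is $V=\{j:A_{j,1}=1,\ m_{1j}\ge1\}$. For $i,j\in V$, write $i\simeq j$ if $m_{ij}\ge1$, which includes $i=j$. The *overlap graph* $G$ joins distinct donors with $i\simeq j$.

For nonempty $S\subseteq V$, let $\mathcal K(S)$ be the cone of positive semidefinite $V\times V$ matrices with $B_{ij}=0$ unless $i,j\in S$ and $i\simeq j$. Set

$$\mathcal B(S)=\{B\in\mathcal K(S):\mathbf 1^\top B\mathbf 1=1\},\qquad \frac1{\vartheta(S)}=\min_{B\in\mathcal B(S)}\operatorname{tr}B .$$

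Thus $\vartheta(S)$ is the Lovász number of the complement of $G[S]$. It lies between the clique number and the chromatic number of $G[S]$ [14]. Restricting the minimum to entrywise nonnegative $B$ defines Schrijver's variant $\vartheta^+(S)$, which lies between the clique number and $\vartheta(S)$.

To allow $\eta>0$, define

$$\Lambda(B)=\rho\operatorname{tr}B+\eta\max_R\langle B,R\rangle,\qquad\Psi(S)=\min_{B\in\mathcal B(S)}\Lambda(B),$$

where $R$ ranges over correlation matrices. Taking $R=\mathrm J$ for the lower bound, and nonnegative $B$ for the upper bound, gives

$$\eta+\rho/\vartheta(S)\le\Psi(S)\le\eta+\rho/\vartheta^+(S)\le\eta+\rho.\tag{3}$$

**Definition 1 (Effective sample size).** With $1/\Psi(\emptyset)=0$ and $1/0=\infty$,

$$n_{\rm eff}(S)\triangleq\min_{F\subseteq S}\Big\{n|F|+\frac1{\Psi(S\setminus F)}\Big\}.\tag{4}$$

For $\eta=0$, this is the formula in the abstract. For $\rho=0$, it equals $\min\{n|S|,1/\eta\}$, in agreement with (2). The next lemma is proved in App. D.

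**Lemma 1 (Basic properties).** The set functions $1/\Psi$ and $n_{\rm eff}$ are nondecreasing, and subadditive on disjoint sets. If $\rho+\eta\ge1/n$, then $n_{\rm eff}=1/\Psi$. In particular, $n_{\rm eff}(S)=\vartheta(S)$ for a single measurement and $\eta=0$.

## 3. theta-NN Algorithm

The only input besides the kernel and the data is $\delta\in(0,1)$.

**(1) Inner products between rows.** For $i,j\in V\cup\{1\}$ with $m_{ij}\ge1$, compute

$$\hat\Gamma_{ij}=\frac1{m_{ij}}\sum_{s\ne1}\frac{A_{i,s}A_{j,s}}{n(n-1)}\sum_{\ell\ne\ell'}\mathbf k\big(X_\ell(i,s),X_{\ell'}(j,s)\big).$$

For donors $i\simeq j$, set

$$e_{ij}=3\sqrt{\frac{2\log(2N^2/\delta)}{\min\{m_{ij},m_{1i},m_{1j}\}}}.$$

**(2) Weights from a semidefinite program.** Let $\hat B$ minimize over $\mathcal B(V)$ the convex function

$$\hat L(B)=\sum_{i\simeq j}\Big\{B_{ij}\big(\hat\Gamma_{ij}-\hat\Gamma_{1i}-\hat\Gamma_{1j}\big)+e_{ij}|B_{ij}|\Big\}+\frac{\|B\mathbf 1\|_2^2}{n},$$

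where the sum runs over ordered pairs. Break ties by least Frobenius norm, and set $\hat w=\hat B\mathbf 1$.

**(3) Weighted average of donors.** Compute

$$\tilde\mu=\sum_{j\in V}\frac{\hat w_j}{n}\sum_{\ell=1}^n\phi(X_\ell(j,1)),\qquad\hat\mu=\frac{\tilde\mu}{\max\{1,\|\tilde\mu\|_{\mathbf k}\}}.$$

If step (2) has no minimizer, output $\hat\mu=0$.

The weights sum to one but may be negative. When $\mathcal X$ is compact, projecting $\hat\mu$ onto the embedded probability measures yields a distribution and cannot increase the error.

## 4. Main Results

### 4.1 An instance-based guarantee for theta-NN

Write $e_S=\max\{e_{ij}:i,j\in S,\ i\simeq j\}$. The next two results are proved in Apps. A and B.

**Proposition 1 (Oracle inequality).** Under Assumptions 1 and 2, for every $B\in\mathcal B(V)$, theta-NN satisfies

$$\mathbb E\|\hat\mu-\mu_{1,1}\|_{\mathbf k}^2\le\langle B,D\rangle+\sum_jc_jB_{jj}+\frac{\|B\mathbf 1\|_2^2}n+2\sum_{i\simeq j}e_{ij}|B_{ij}|+4\delta.$$

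**Theorem 1 (Upper bound).** For every nonempty $S\subseteq V$ and every model in $\mathcal M(S)$, the risk of theta-NN is at most each of

$$\text{(a)}\quad\frac{10}{n_{\rm eff}(S)}+2|S|e_S+4\delta,\qquad\qquad\text{(b)}\quad\eta+\frac{\rho+1/n}{\vartheta^+(S)}+2e_S+4\delta.$$

For $\rho=0$, a diagonal $B$ in Prop. 1 recovers (2), so no overlap among donors is needed.

If $S$ is a clique, part (b) gives (2) with $1/n$ replaced by $\rho+1/n$, the usual design effect of cluster sampling [11]. This covers never-adopters under staggered adoption, and MCAR with observation probability $p$ when $p^2T\gg\log N$. In these two settings, one measurement per entry suffices even under heteroscedasticity.

### 4.2 Rate optimality

Let $\omega$ be the largest number of donors observed in one non-target column, and put

$$\lambda\triangleq\min\{\omega,\ \log(16T)\}.$$

If $S$ were known, one could simply average over it. A lower bound must therefore leave $S$ uncertain. Our main result, proved in App. C, needs only two candidates.

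**Theorem 2 (Lower bound for every pattern).** For every pattern $\mathcal A$, all $n\ge2$ and $\rho,\eta\in[0,1]$, and all disjoint nonempty $S_0,S_1\subseteq V$,

$$\inf_{\hat\mu}\ \sup_{\mathcal M(S_0)\cup\mathcal M(S_1)}\mathbb E\|\hat\mu-\mu_{1,1}\|_{\mathbf k}^2\ \ge\ \frac{c\,\kappa}{\lambda\,\max\{n_{\rm eff}(S_0),\,n_{\rm eff}(S_1)\}}.$$

The infimum is over all measurable functions of the observed matrix.

Together, the two theorems give a minimax statement for every pattern. See App. D for the proof.

**Corollary 1 (Minimax risk).** Let $\min\{n,1/(\rho+\eta)\}\le x\le n_{\rm eff}(V)/3$. Let $\mathcal R(x)$ be the minimax risk over the union of the classes $\mathcal M(S)$ with $n_{\rm eff}(S)\ge x$. Then

$$\frac{c\,\kappa}{\lambda x}\le\mathcal R(x)\le\frac{10}x+2|V|e_V+4\delta.$$

With $\delta=1/(4x)$, the upper bound is $O(1/x)$ as soon as every positive overlap is at least $|V|^2x^2\log(8N^2x)$.

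The factor $\lambda$ reflects information in the higher moments of large groups of donors. The next result, proved in App. E, shows that this information can be used.

**Proposition 2 (The factor $\lambda$ is needed).** Take $\mathcal X=\{\pm1\}$, $\mathbf k(x,y)=xy$, a single measurement and $\eta=0$. For every $q\ge2$, there is a pattern with $\omega=2q$ and disjoint sets $S_0,S_1$ with $n_{\rm eff}(S_0)=n_{\rm eff}(S_1)=q$, such that some estimator has risk at most $17/q^2$ on $\mathcal M(S_0)\cup\mathcal M(S_1)$.

Thus Thm. 2 is attained up to a constant on these patterns. Thm. 1(a) is attained up to a constant, in the sense of Cor. 1, on patterns with bounded $\omega$ and long overlaps.

### 4.3 Rates for specific patterns

Let $P=|V|\ge2$, and let $A_G$ be the adjacency matrix of $G$. Let $\mathcal R_{1/2}$ be the minimax risk over models in which at least $\lfloor P/2\rfloor$ donors are neighbors. The following result is proved in App. D.

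**Corollary 2 (Cohorts and pseudorandom overlap).** Suppose that either

(a) $G$ is a disjoint union of cliques of size $q$, or

(b) $\|A_G-\mathrm J/2\|_{\rm op}\le2\sqrt P$, in which case set $q=\sqrt P$.

Then

$$\frac{c\,\kappa}\lambda\Big(\eta+\frac\rho q+\frac1{nP}\Big)\le\mathcal R_{1/2}\le C\Big(\eta+\frac\rho q+\frac1{nP}\Big)+2e_V+4\delta.$$

Condition (b) holds for Paley graphs, and with probability tending to one for a uniformly random graph [7].

Every graph is the overlap graph of a pattern with $\omega\le2$ and arbitrarily long overlaps: assign $m$ columns to each edge and each vertex, and observe row 1 in all of them. For these patterns, with $\eta=0$, fixed $\kappa$ and large $m$, the following rates are exact up to constants.

| Overlap graph | $n\ge2$ independent | One measurement | $n$ with covariance $\le\rho$ |
|---|---|---|---|
| Complete | $1/(nP)$ | $1/P$ | $\rho/P+1/(nP)$ |
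| Paley or random | $1/(nP)$ | $1/\sqrt P$ | $\rho/\sqrt P+1/(nP)$ |
| Cohorts of size $q$ | $1/(nP)$ | $1/q$ | $\rho/q+1/(nP)$ |
| Empty | $1/(nP)$ | $1$ | $\rho+1/(nP)$ |

We draw three conclusions.

First, concentration within entries does not by itself give (2). For $\rho=1/n$, each empirical embedding has mean squared error at most $2/n$. Yet on the empty graph the minimax risk stays of order $1/n$, however many donors there are.

Second, the Lovász number cannot be replaced by either of the combinatorial quantities that sandwich it. A random graph has clique number of order $\log P$ and chromatic number of order $P/\log P$, while its effective number of neighbors is of order $\sqrt P$.

Third, in a panel of disjoint cohorts, adding cohorts does not reduce the term $\rho/q$. Reducing it requires more overlap among donors.

### 4.4 Proof strategy

For the upper bound, the risk of weights $w$ is a quadratic form that involves unobservable pairs of donors. Every $B\in\mathcal B(V)$ dominates $(B\mathbf 1)(B\mathbf 1)^\top$ and involves only observable pairs. To reach formula (4), we test the optimality condition for the best $B$ against a Schur product with a Cauchy matrix.

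For the lower bound, one candidate set consists of neighbors and the other of decoys. In half of the columns, the decoys behave exactly like neighbors of a wrong target, so such a column does not reveal which set is which. In the other half, they compensate, so that on average they look like true neighbors on every clique of $G$. Compensation requires a vector whose coordinates are negatively correlated along every edge. The largest achievable negative correlation is determined by the dual of the Lovász program.

## 5. Discussion

With independent repeated measurements, only the overlap between the target and each donor matters. With single or correlated measurements, overlap among the donors becomes necessary, and the Lovász number measures how much of it there is.

Our bounds match when the positive overlaps are long; we do not claim that the terms involving $e_S$ are optimal. The construction for Thm. 2 uses column factors whose dimension grows with the number of donors, as the setting of (2) permits. Example 1 shows that the obstruction persists for a fixed Lipschitz model on the empty graph. The sharp rate for Lipschitz models of fixed dimension on general graphs remains open.

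## Appendix A. Proof of Prop. 1: Oracle inequality

Put

$$D'=D+\operatorname{diag}(c_j)\succeq0,\qquad L(B)=\langle B,D'\rangle+\frac{\|B\mathbf 1\|_2^2}n,\qquad g_0=\mathbb E\|f_1(v)\|_{\mathbf k}^2 .$$

**Controlling the objective.** Each $\hat\Gamma_{ij}$ is an average of $m_{ij}$ independent variables in $[-1,1]$, with mean $\mathbb E\langle f_i(v),f_j(v)\rangle_{\mathbf k}+c_j1\{i=j\}$. By Hoeffding's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-\delta$, determined by the non-target columns, on which

$$\big|\hat\Gamma_{ij}-\hat\Gamma_{1i}-\hat\Gamma_{1j}+g_0-D'_{ij}\big|<e_{ij}\quad\text{for all }i\simeq j.$$

The entries of any $B\in\mathcal B(V)$ sum to one. Hence on $\mathcal E$,

$$L(B)\le\hat L(B)+g_0\le L(B)+2\sum_{i\simeq j}e_{ij}|B_{ij}|.$$

The deviation bounds are strict and $L\ge0$, so $\hat L$ is coercive on $\mathcal B(V)$ and $\hat B$ exists on $\mathcal E$. For every $B\in\mathcal B(V)$ it satisfies

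$$L(\hat B)\le L(B)+2\sum_{i\simeq j}e_{ij}|B_{ij}|.\tag{5}$$

**Controlling the loss.** For $B\in\mathcal B(V)$, the Cauchy–Schwarz inequality gives $(x^\top B\mathbf 1)^2\le x^\top Bx$ for all $x$. That is,

$$(B\mathbf 1)(B\mathbf 1)^\top\preceq B.\tag{6}$$

Let $\bar\varepsilon_j$ be the average of the $n$ errors $\varepsilon_\ell$ in entry $(j,1)$. Given $v_1$, these averages are independent and centered. Since $\mathbb E\|\varepsilon_\ell\|_{\mathbf k}^2\le1$ and $c_j\ge0$, we have $\mathbb E\|\bar\varepsilon_j\|_{\mathbf k}^2\le1/n+c_j$.

Column 1 is independent of the other columns. Conditionally on those columns, and on $\mathcal E$, it follows that

$$\mathbb E\|\tilde\mu-\mu_{1,1}\|_{\mathbf k}^2=\hat w^\top D\hat w+\sum_j\hat w_j^2\,\mathbb E\|\bar\varepsilon_j\|_{\mathbf k}^2\le\hat w^\top D'\hat w+\frac{\|\hat w\|_2^2}n\overset{(6)}{\le}L(\hat B).$$

Projection onto the unit ball does not increase the loss, and it bounds the loss by 4 off $\mathcal E$. Combining this with (5) proves the claim. ∎

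## Appendix B. Proof of Thm. 1: Upper bound

For (b), apply Prop. 1 to the nonnegative $B$ that attains $\vartheta^+(S)$. Then $\sum_{ij}|B_{ij}|=1$ and $\langle B,D\rangle\le\eta$. Also, (6) gives $\|B\mathbf 1\|_2^2\le\operatorname{tr}B=1/\vartheta^+(S)$.

For (a), we first record an elementary fact. If $B\in\mathcal K(U)$, and $Q\succeq0$ has diagonal entries at most $t$ on $U$, then

$$\langle B,Q\rangle\le t\max_R\langle B,R\rangle.\tag{7}$$

Indeed, raising those diagonal entries to $t$ cannot decrease the left side, and turns the $U\times U$ block of $Q$ into $t$ times a correlation matrix.

By (7), $\langle B,D\rangle+\sum_jc_jB_{jj}\le\Lambda(B)$ for $B\in\mathcal B(S)$. Moreover,

$$\sum_{ij}|B_{ij}|\le\Big(\sum_j\sqrt{B_{jj}}\Big)^2\le|S|\operatorname{tr}B .$$

Part (a) now follows from Prop. 1 and the next lemma.

**Lemma B.1 (Value of the program).** Some $B^\star\in\mathcal B(S)$ has $\operatorname{tr}B^\star\le1$ and

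$$\Lambda(B^\star)+\frac{\|B^\star\mathbf 1\|_2^2}n\le\frac{10}{n_{\rm eff}(S)}.$$

*Proof.* Consider minimizing $\Lambda(B)+\|B\mathbf 1\|_2^2/n$ over $\mathcal B(S)$. Every feasible $B$ has $\Lambda(B)\ge(\rho+\eta)\operatorname{tr}B$ and $\|B\mathbf 1\|_2^2\ge1/|S|$. A matrix with trace above one is therefore no better than the diagonal matrix with entries $1/|S|$ on $S$. By compactness, a minimizer $B^\star$ with trace at most one exists. Put

$$w=B^\star\mathbf 1,\qquad\gamma=\Lambda(B^\star)+\frac{2\|w\|_2^2}n>0,\qquad p=\frac w{n\gamma}.$$

It suffices to show that $n_{\rm eff}(S)\le10/\gamma$.

Move from $B^\star$ toward any $B\in\mathcal B(S)$. Optimality and the convexity of $\Lambda$ give

$$\Lambda(B)-\Lambda(B^\star)+\tfrac2nw^\top(B\mathbf 1-w)\ge0.$$

Rearranging and using homogeneity, we obtain

$$\Lambda(B)\ge\gamma\sum_{i,j}B_{ij}(1-p_i-p_j)\quad\text{for all }B\in\mathcal K(S).\tag{8}$$

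This includes the case $\mathbf 1^\top B\mathbf 1=0$, where $B\mathbf 1=0$ and the right side vanishes.

Let $F=\{j\in S:p_j>1/4\}$. Since $\|p\|_2^2\le1/(2n\gamma)$, we have $n|F|\le8/\gamma$. If $U=S\setminus F$ is empty, we are done. Otherwise, define for $i,j\in U$

$$M_{ij}=\frac1{1-p_i-p_j}=\int_0^\infty e^{-x(1/2-p_i)}\,e^{-x(1/2-p_j)}\,dx,$$

and extend $M$ by zero. Then $M\succeq0$ and $M_{jj}\le2$.

Let $B^U$ attain $\Psi(U)$. By the Schur product theorem, $B^U\circ M\in\mathcal K(S)$. Applying (7) to $Q=M\circ R$ gives $\Lambda(B^U\circ M)\le2\Psi(U)$. At $B=B^U\circ M$, the right side of (8) equals $\gamma$. Hence $1/\Psi(U)\le2/\gamma$, and

$$n_{\rm eff}(S)\le n|F|+1/\Psi(U)\le10/\gamma.\qquad∎$$

## Appendix C. Proof of Thm. 2: Lower bound for every pattern

We use two lemmas, proved in Apps. C.1 and C.2.

**Lemma C.1 (Vector coloring).** Let $U\subseteq V$ be nonempty and $0<t\le\Psi(U)$. There are a correlation matrix $R$ and a matrix $Y\succeq0$, both indexed by $U$, such that

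$$(Y+t\mathrm J)_{ij}=(\rho\mathrm I+\eta R)_{ij}\quad\text{whenever }i\simeq j.$$

**Lemma C.2 (Compensation).** There is a universal $c_1\in(0,1/16]$ with the following property. Let $\sigma>0$ and $\alpha=c_1\sigma/\sqrt\lambda$, and write $\nu_\pm=\mathcal N(\pm\alpha,\sigma^2)$. There is a probability measure $\nu$ on $\mathbb R$ such that

$$\Big|\int h\,d\big(\tfrac12\nu+\tfrac12\nu_-\big)-\int h\,d\nu_+\Big|\le\frac1{16T}$$

for every trigonometric polynomial $h$ of degree at most $\omega$ with $0\le h\le1$.

**Parameters.** Let $n^\star=\max_{b\in\{0,1\}}n_{\rm eff}(S_b)$. Let $F_b$ attain the minimum in (4) for $S_b$, and put $U_b=S_b\setminus F_b$. Then $n|F_b|\le n^\star$, and $\Psi(U_b)\ge1/n^\star$ if $U_b\ne\emptyset$.

If some $U_b$ is nonempty, set $\tau=\rho+\eta$ and $\beta=\sqrt{\max\{\rho,\eta\}}$. Otherwise, set $\tau=\beta=1$. In both cases $\tau n^\star\ge1$, by (3) in the first case and by $n^\star\ge n$ in the second. Also $\tau/2\le\beta^2\le\min\{\tau,1\}$. Define

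$$\sigma^2=\frac1{\tau n^\star}\le1,\qquad\alpha=\frac{c_1\sigma}{\sqrt\lambda},\qquad a=\beta e^{-1/2}\sin\alpha.$$

Since $\alpha/2\le\sin\alpha\le\alpha$, we have

$$\frac{c_1^2}{8e\lambda n^\star}\le a^2\le\frac{c_1^2}{n^\star}\qquad\text{and}\qquad a\le\frac1{16}.\tag{9}$$

For each nonempty $U_b$, apply Lem. C.1 with $t=1/n^\star$ and divide by $\tau$. This gives a correlation matrix $\Sigma_b=(\rho\mathrm I+\eta R_b)/\tau$ and a matrix $Y_b\succeq0$ with

$$(Y_b+\sigma^2\mathrm J)_{ij}=(\Sigma_b)_{ij}\quad\text{for }i\simeq j\text{ in }U_b.\tag{10}$$

**Construction of two models.** All measurements lie in $\{x_-,x_+\}$, which we identify with $\{-1,+1\}$. Two sign distributions with means $z$ and $z'$ then have squared MMD $\kappa(z-z')^2$.

Under model $\mathbb P_b$, each column independently draws a uniform sign $\zeta$ and an independent fair coin $\chi\in\{0,1\}$. Given these, it draws two independent vectors of locations.

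- *Neighbors.* On $U_b$, draw $y\sim\mathcal N(\zeta\alpha\mathbf 1,\Sigma_b)$.
- *Decoys.* On $U_{1-b}$, if $\chi=1$, draw $y\sim\mathcal N(-\zeta\alpha\mathbf 1,\Sigma_{1-b})$. If $\chi=0$, set $y=\zeta W\mathbf 1+z$, with independent $W\sim\nu$ and $z\sim\mathcal N(0,Y_{1-b})$.

The rows then generate measurements independently.

- Each $j\in U_0\cup U_1$ draws a sign $\xi_j$ with mean $\sin y_j$, and then $n$ i.i.d. signs with mean $\beta\xi_j$.
- Row 1 and the rows of $F_0\cup F_1$ draw $n$ i.i.d. signs with mean $\zeta a$.
- All other rows draw i.i.d. uniform signs.

**The model $\mathbb P_b$ belongs to $\mathcal M(S_b)$.** We must specify which variables form the column factor $v$. It always contains $\zeta$, $\chi$ and the signs $\xi_j$ of the decoys. Every row outside $U_b$ then has $c_j=0$, and the rows of $F_b$ have $\Delta_j=0$.

For $j\in U_b$, we have $y_j\sim\mathcal N(\zeta\alpha,1)$ given $\zeta$, so $\mathbb E[\beta\xi_j\mid\zeta]=\zeta a$. There are two cases.

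If $\eta\ge\rho$, include $(\xi_j)_{j\in U_b}$ in $v$. Then $c_j=0$ and $\Delta_j\le\kappa\beta^2\le\eta$.

If $\eta<\rho$, write the locations on $U_b$ as

$$y=\zeta\alpha\mathbf 1+\sqrt{\eta/\tau}\,g+\sqrt{\rho/\tau}\,g',$$

with independent $g\sim\mathcal N(0,R_b)$ and $g'\sim\mathcal N(0,\mathrm I)$. Include $g$ in $v$, and draw $g'_j$ and $\xi_j$ within the entry. The entries are independent given $v$, and

$$c_j=\kappa\beta^2\,\mathbb E\operatorname{Var}(\xi_j\mid v)\in[0,\rho].$$

Given $\zeta$, the mean $\mathbb E[\xi_j\mid v]$ is a $\sqrt{\eta/\tau}$-Lipschitz function of the standard normal variable $g_j$. Its variance is at most $\eta/\tau$, so $\Delta_j\le\kappa\beta^2\eta/\tau\le\eta$.

**The non-target columns.** Let $\mathbb Q$ be the law in which both $U_0$ and $U_1$ draw their locations by the neighbor rule, independently given $\zeta$. Fix $b$ and a column $s\ne1$, and condition on its sign $\zeta$. Under both $\mathbb P_b$ and $\mathbb Q$, the rows outside $U_{1-b}$ have the same law and are independent of the rows in $U_{1-b}$.

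The rows of $U_{1-b}$ observed in column $s$ form a clique $K$ with $|K|\le\omega$. By (10), their locations have the law of $\zeta W'\mathbf 1+z_K$, where $z\sim\mathcal N(0,Y_{1-b})$ is independent of $W'$, and

$$W'\sim\tfrac12\nu+\tfrac12\nu_-\ \text{ under }\mathbb P_b,\qquad W'\sim\nu_+\ \text{ under }\mathbb Q.$$

For any $E\subseteq\{\pm1\}^K$, the conditional probability that $\xi_K\in E$ given $W'=x$ is

$$h(x)=\sum_{\epsilon\in E}\mathbb E_z\prod_{j\in K}\frac{1+\epsilon_j\sin(\zeta x+z_j)}2 .$$

This is a trigonometric polynomial of degree at most $\omega$ with values in $[0,1]$. By Lem. C.2, the two laws of $\xi_K$ are within $1/(16T)$ in total variation. The same bound then holds for the observed column.

Summing over columns, the non-target data under each $\mathbb P_b$ are within $1/16$ of their law under $\mathbb Q$. Their laws under $\mathbb P_0$ and $\mathbb P_1$ are therefore within $1/8$ of each other.

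**The target column.** In column 1, condition $\mathbb P_0$ on $\{\chi=1,\zeta=1\}$, and condition $\mathbb P_1$ on $\{\chi=1,\zeta=-1\}$. Each event has probability $1/4$ and is independent of the other columns. The conditional targets $\mu_+$ and $\mu_-$ are sign distributions with means $a$ and $-a$.

Under both conditional laws, the locations on $U_0$ and $U_1$ are independent, with laws $\mathcal N(\alpha\mathbf 1,\Sigma_0)$ and $\mathcal N(-\alpha\mathbf 1,\Sigma_1)$. Since $A_{1,1}=0$, the observed target columns differ only in the rows of $F_0\cup F_1$.

These rows supply at most $2n^\star$ i.i.d. signs, with mean $a$ or $-a$. The Kullback–Leibler divergence per sign is $a\log\frac{1+a}{1-a}\le4a^2$. By Pinsker's inequality and (9), the total variation distance is at most $2a\sqrt{n^\star}\le1/8$.

**Putting the pieces together.** The two conditional laws of the full data are within $1/4$ in total variation. For any estimate,

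$$\|\hat\mu-\mu_+\|_{\mathbf k}^2+\|\hat\mu-\mu_-\|_{\mathbf k}^2\ge\tfrac12\|\mu_+-\mu_-\|_{\mathbf k}^2=2\kappa a^2 .$$

Integrate this against the minimum of the two conditional laws, which has mass at least $3/4$. The conditional risks sum to at least $3\kappa a^2/2$. One of the two unconditional risks is thus at least $3\kappa a^2/16$, and (9) completes the proof. ∎

### C.1 Proof of Lem. C.1: Vector coloring

Let $\pi$ act on symmetric $U\times U$ matrices by setting to zero the entries with $i\not\simeq j$. The image of the positive semidefinite cone under $\pi$ is a convex cone. It is closed, because the retained diagonal bounds every entry of a positive semidefinite matrix. The set of matrices $\pi(\rho\mathrm I+\eta R-t\mathrm J)$, with $R$ a correlation matrix, is compact and convex.

Suppose the two sets were disjoint. Strict separation would give a symmetric $B=\pi(B)$ with

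$$\langle B,Y\rangle\ge0\ \text{ for all }Y\succeq0,\qquad\langle B,\rho\mathrm I+\eta R-t\mathrm J\rangle<0\ \text{ for all }R.$$

The first condition says that $B$, extended by zero, lies in $\mathcal K(U)$. The second gives $0\le\Lambda(B)<t\,\mathbf 1^\top B\mathbf 1$. Normalizing $B$ contradicts $t\le\Psi(U)$. ∎

### C.2 Proof of Lem. C.2: Compensation

Let $\varphi$ be the standard normal density. Put

$$t=\frac{2\alpha}\sigma=\frac{2c_1}{\sqrt\lambda}\le\frac18,\qquad\varphi_t(x)=\varphi(x-t).$$

The map $x\mapsto\alpha-\sigma x$ sends $\varphi$ to $\nu_+$ and $\varphi_t$ to $\nu_-$. Since $\varphi_t(x)/\varphi(x)\le e^{tx}$,

$$\varphi_t(x)\le\tfrac32\varphi(x)\quad\text{for }x\le x_0\triangleq\frac{\log(3/2)}{2c_1}\sqrt\lambda.\tag{11}$$

By choosing $c_1$ small, we can make $x_0/\sqrt\lambda$ exceed any given universal constant.

**Case $\lambda=\log(16T)$.** The signed measure $\psi=2\nu_+-\nu_-$ has total mass one. By (11), the mass $\epsilon$ of its negative part satisfies

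$$\epsilon\le\int_{x_0}^\infty\varphi_t\le e^{-(x_0-t)^2/2}\le e^{-\lambda}=\frac1{16T}.$$

Let $\nu$ be the positive part of $\psi$ divided by $1+\epsilon$. The variation measure $|\nu-\psi|$ has mass $2\epsilon$. The quantity to be bounded equals $\frac12|\int h\,d(\nu-\psi)|$, which is at most $\epsilon$.

**Case $\lambda=\omega$.** Here we obtain an exact match. We use the Turán–Nazarov inequality [15]: there is a universal $C_0\ge1$ such that, if $H$ is a linear combination of at most $k+1$ exponentials with purely imaginary exponents, $I$ is an interval, and $E\subseteq I$ has positive measure, then

$$\sup_I|H|\le\big(C_0|I|/|E|\big)^k\sup_E|H|.$$

Let $h\ge0$ be a nonzero trigonometric polynomial of degree at most $\omega$. Put $H(x)=h(\alpha-\sigma x)$, and normalize $h$ so that $\int H\varphi=1$. Then

$$\int_{-\sqrt\omega}^{\sqrt\omega}H\le\sqrt{2\pi}\,e^{\omega/2}\le9^\omega .$$

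By Markov's inequality, $H\le9^\omega$ on a subset of $[-\sqrt\omega,\sqrt\omega]$ of measure at least $2\sqrt\omega-1\ge\sqrt\omega$. The Turán–Nazarov inequality with $k=2\omega$ and $I=[-x,x]$ gives, for $x\ge\sqrt\omega$,

$$H(x)\le\big(6C_0x/\sqrt\omega\big)^{2\omega}\le e^{12C_0x\sqrt\omega}.$$

Choose $c_1$ so that $x_0\ge96C_0\sqrt\omega$. For $x\ge x_0$, we then have $H(x)\le e^{x^2/8}$ and $\varphi_t(x)\le e^{-x^2/4}$. Together with (11), this yields

$$\int H\varphi_t\le\frac32+\int_{x_0}^\infty e^{-x^2/8}\,dx\le2 .$$

Consequently, the linear functional $\ell(h)=\int h\,d(2\nu_+-\nu_-)$ is nonnegative on nonnegative trigonometric polynomials of degree at most $\omega$. It also satisfies $\ell(1)=1$.

The vector $(\ell(\cos jx),\ell(\sin jx))_{1\le j\le\omega}$ therefore lies in the convex hull of the compact curve $x\mapsto(\cos jx,\sin jx)_{1\le j\le\omega}$. Otherwise, a separating hyperplane would give some $h\ge0$ with $\ell(h)<0$. Hence there is a probability measure $\nu$ with $\int h\,d\nu=\ell(h)$ for all $h$ of degree at most $\omega$. For this $\nu$, the quantity to be bounded is zero. ∎

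## Appendix D. Proofs of Lem. 1 and Cors. 1 and 2

### D.1 Proof of Lem. 1: Basic properties

If $\rho+\eta=0$, then $n_{\rm eff}(S)=n|S|$ and the claims are immediate. Assume $\rho+\eta>0$. The set $\mathcal B(S)$ grows with $S$, so $1/\Psi$ is nondecreasing.

Let $U,U'$ be disjoint and nonempty. Let $B\in\mathcal B(U\cup U')$ have diagonal blocks $B_U$ and $B_{U'}$. Restricting to block diagonal $R$ shows that $\Lambda(B)\ge\Lambda(B_U)+\Lambda(B_{U'})$. The triangle inequality for the seminorm defined by $B$, followed by Cauchy–Schwarz, gives

$$
\begin{aligned}
1&\le\sqrt{\mathbf 1^\top B_U\mathbf 1}+\sqrt{\mathbf 1^\top B_{U'}\mathbf 1}
\le\sqrt{\frac{\Lambda(B_U)}{\Psi(U)}}+\sqrt{\frac{\Lambda(B_{U'})}{\Psi(U')}}\\
&\le\sqrt{\Lambda(B)\Big(\frac1{\Psi(U)}+\frac1{\Psi(U')}\Big)} .
\end{aligned}
$$

So $1/\Psi$ is subadditive. Both properties pass to $n_{\rm eff}$: intersect an optimal $F$ with the smaller set for monotonicity, and take the union of optimal sets for subadditivity.

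A singleton has $1/\Psi=1/(\rho+\eta)$. If this is at most $n$, subadditivity gives $1/\Psi(S)\le n|F|+1/\Psi(S\setminus F)$ for every $F$. Thus $F=\emptyset$ is optimal in (4). ∎

### D.2 Proof of Cor. 1: Minimax risk

The upper bound is Thm. 1(a). For the lower bound, note that every singleton has $n_{\rm eff}=\min\{n,1/(\rho+\eta)\}\le x$.

Let $S_0$ be an inclusion-minimal set with $n_{\rm eff}(S_0)\ge x$. By Lem. 1, $n_{\rm eff}(S_0)\le2x$, and hence $n_{\rm eff}(V\setminus S_0)\ge x$. Choose $S_1\subseteq V\setminus S_0$ in the same way, and apply Thm. 2. ∎

### D.3 Proof of Cor. 2: Cohorts and pseudorandom overlap

Let $k=\lfloor P/2\rfloor\ge P/3$.

**Lower bound.** Every $B\in\mathcal B(V)$ satisfies $\langle B,A_G+\mathrm I\rangle=1$. In case (a), this gives $1\le q\operatorname{tr}B$. In case (b), it gives $1\le\frac12+(2\sqrt P+1)\operatorname{tr}B$. In both cases $\vartheta(V)\le6q$.

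Taking $F=\emptyset$ and $F=V$ in (4), and using (3), we obtain

$$\frac1{n_{\rm eff}(V)}\ge\max\Big\{\eta+\frac\rho{6q},\ \frac1{nP}\Big\}.$$

Apply Thm. 2 to two disjoint sets of size $k$, and use the monotonicity of $n_{\rm eff}$.

**Upper bound.** Let $H=(P/q)(A_G+\mathrm I)$ in case (a), and $H=2A_G+4\sqrt P\,\mathrm I$ in case (b). Then $H\succeq\mathrm J$, by Cauchy–Schwarz over the cliques in case (a) and by the spectral condition in case (b). In both cases, $H\in\mathcal K(V)$ is entrywise nonnegative, its diagonal entries are at most $4P/q$, and its row sums are at most $6P$.

Let $S$ be a set of $k$ neighbors, and let $H_S$ be the $S\times S$ block of $H$, extended by zero. Then $\mathbf 1^\top H_S\mathbf 1\ge k^2$. The nonnegative matrix $B=H_S/(\mathbf 1^\top H_S\mathbf 1)$ lies in $\mathcal B(S)$ and satisfies

$$\langle B,D\rangle\le\eta,\qquad\operatorname{tr}B\le\frac{12}q,\qquad\|B\mathbf 1\|_2^2\le\|B\mathbf 1\|_\infty\le\frac{54}P .$$

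Prop. 1 completes the proof. ∎

## Appendix E. Proof of Prop. 2: The factor $\lambda$ is needed

**The pattern.** Each $S_b$ consists of $q$ groups of $k$ donors. For every way of choosing one donor from each of the $2q$ groups, include one column that shows those donors and row 1. Then $\omega=2q$. The graph $G[S_b]$ is complete $q$-partite, so its clique and chromatic numbers both equal $q$. Hence $n_{\rm eff}(S_b)=\vartheta(S_b)=q$.

Identify each distribution with its mean. Let $\bar f_{b,g}(v)$ be the average of $f_j(v)$ over group $g$ of $S_b$. Let $\bar X_{b,g}$ be the average measurement of that group in column 1.

Each non-target column yields a vector $(X,Y_{0,1},\dots,Y_{1,q})\in\{\pm1\}^{2q+1}$, where $X$ comes from row 1. Let $\hat\Pi$ be the empirical law of these vectors, and let $\Pi=\mathbb E\hat\Pi$. Since all choices of donors occur equally often, $\Pi$ is a mixture over $v$ of independent signs with means $f_1(v)$ and $\bar f_{b,g}(v)$.

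Fix $\epsilon\in(0,1)$. By Chebyshev's inequality, if $k$ is large enough in terms of $q$ and $\epsilon$, the event

$$\mathcal E=\Big\{\|\hat\Pi-\Pi\|_1\le\epsilon,\quad\max_{b,g}|\bar X_{b,g}-\bar f_{b,g}(v_1)|\le\epsilon\Big\}$$

has probability at least $1-\epsilon$ under every model.

**The estimator.** Call $b$ *admissible* if both of the following hold for every $g$:

- swapping the coordinates $X$ and $Y_{b,g}$ changes $\hat\Pi$ by at most $2\epsilon$ in $\ell_1$;
- $|\bar X_{b,g}-\bar X_{b,1}|\le2\epsilon$.

Output $\bar X_{b,1}$ for any admissible $b$, and output zero if there is none.

**Its risk.** By symmetry, suppose the model lies in $\mathcal M(S_0)$. Then $\Pi$ is invariant under swapping $X$ and $Y_{0,g}$. On $\mathcal E$, the index $0$ is admissible, and choosing it incurs loss at most $\epsilon^2$.

Suppose that the index $1$ is admissible somewhere on $\mathcal E$; otherwise we are done. Then swapping $X$ and $Y_{1,g}$ changes $\Pi$ by at most $4\epsilon$. Conjugating by the swap of $X$ and $Y_{0,g}$ shows the same for the swap of $Y_{0,g}$ and $Y_{1,g}$.

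Put $x_g=(\bar f_{1,g}(v_1)-f_1(v_1))/2\in[-1,1]$. For every nonempty $I\subseteq[q]$,

$$\Big|\mathbb E\prod_{g\in I}x_g\Big|=\Big|\mathbb E_\Pi\prod_{g\in I}\frac{Y_{1,g}-Y_{0,g}}2\Big|\le2\epsilon,$$

because the last product is bounded by one and changes sign under one such swap. The nonnegative variable

$$Q=\frac12\prod_g(1+x_g)+\frac12\prod_g(1-x_g)=\sum_{|I|\text{ even}}\ \prod_{g\in I}x_g$$

therefore has $\mathbb EQ\le1+2^q\epsilon$.

Whenever $\mathcal E$ holds and the index $1$ is admissible, we have $|x_g-x_1|\le2\epsilon$ for all $g$. On that event, $Q\ge\binom q2x_1^2-O_q(\epsilon)$, and the loss is at most $4x_1^2+O(\epsilon)$. Since $Q\ge0$ everywhere and the loss never exceeds 4, the risk is at most

$$\frac{4\,\mathbb EQ}{\binom q2}+O_q(\epsilon)\le\frac8{q(q-1)}+O_q(\epsilon).$$

For sufficiently small $\epsilon$, this is at most $17/q^2$. ∎
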